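# Selecting the Best Few from a Large Pool: The Optimal Combination of Ratings and Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker must choose the $k$ best of $I$ items and can buy thumbs-up/thumbs-down ratings and pairwise comparisons, at different prices, with a budget of $c$ per item. Goldberger and Rudi formulate this as a Bayesian dynamic program, propose a heuristic for it, and observe that the heuristic rates first and compares later. We determine the optimal value of the program asymptotically as the pool grows. There is a critical budget $c_1$, given explicitly by a stopping problem for a single item. Below it, the optimal expected opportunity cost is asymptotic to $k\log(c_1/c)/\sqrt{2\log(I/k)}$. Above it, for fixed $k$, the cost decays polynomially in $I$. When evaluators are sufficiently accurate, as in Goldberger and Rudi's experiments, it drops at once to order $\sqrt{\log I}/I$, and we find the exact constant. With noisier ratings, its exponent climbs a staircase. The lower bounds hold for all adaptive policies and are attained by rating each item first and comparing it afterwards. The results identify exactly when ratings are worth buying, and give a range of budgets where the combination beats either evaluation type alone by a factor $I^{1-o(1)}$.

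## 1. Introduction

This paper studies how a decision-maker should divide a limited budget between two kinds of human judgment when searching a large pool for its few best items. A rating says whether one item seems good. A comparison says which of two items seems better, and usually costs more. The selection is graded by its expected opportunity cost (EOC), the expected utility lost relative to the true top-$k$ set.

Goldberger and Rudi (2026a), henceforth GR, model this task with Gaussian utilities and probit evaluations. The resulting dynamic program is intractable, so they allocate by a surrogate objective, and prove consistency as the budget grows with the pool fixed. Their motivation and main experiments, however, concern large pools with a few evaluations per item. There, their policy starts with ratings and moves to comparisons. Ratings help substantially when a comparison costs three ratings, and hardly at all when it costs two. This leaves three questions. How well can any policy do on such a budget? Is rating and then comparing optimal? What decides whether ratings are worth buying?

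Two modeling decisions position these questions in the literature. The first is what grows. Most theory fixes the pool. In that setting, Goldberger and Rudi (2026b) guarantee half the optimal decay rate of posterior EOC under direct sampling, and Goldberger and Rudi (2026c) treat fixed-confidence selection from comparisons. Komiyama et al. (2021) show that the optimal Bayesian simple regret for Bernoulli arms is inversely proportional to the budget, up to a constant factor, and is driven by near ties. The same mechanism appears in our endgame.

Large-scale ranking and selection instead lets the pool grow and asks whether a linear budget suffices (Even-Dar et al. 2006, Hong et al. 2022). The closest analysis is that of Li et al. (2023), who express the cost of a greedy procedure through a boundary-crossing time for each item. These works establish the optimal order of the budget under a fixed gap or tolerance. We seek the optimal value over all policies, under a prior whose top gaps shrink to zero.

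The second decision is the form of the evaluations. Wang et al. (2025) combine absolute and dueling feedback to reduce cumulative regret. Zeng et al. (2026) give a cost-aware algorithm for identifying the best arm from both types, with guarantees as the error probability vanishes on a fixed instance. To our knowledge, no earlier result determines the value of the combination at a constant budget per item.

Our approach starts from the cost of ruling an item out. The best items in a large pool almost never receive a thumbs-down and almost never lose to an ordinary item. Either event is therefore strong evidence against an item. A comparison with a good opponent produces such evidence almost surely, while a rating produces it with a probability that falls after each thumbs-up. Choosing between the two is a stopping problem for one item. Discarding an arm after a fixed number of failures is a classical device (Berry et al. 1997), as is reducing a search to a one-item problem (Chandrasekaran and Karp 2014).

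The difficulty is to show that nothing does better. Comparisons make the posterior dependent, so an evaluation can carry information about items it does not involve. We handle this by disclosing the true utility of the loser of every comparison. Free disclosures are a standard tool for lower bounds (see, e.g., Feige et al. 1994). This particular one makes the remaining utilities independent, and it can only make a remaining item harder to rule out by ratings. The one-item value function then becomes a potential for the whole program.

For a median rating threshold, rating accuracy at least 75%, comparison accuracy at least 81%, and fixed $k$, our results give

$$
\mathrm{EOC}^*\sim
\begin{cases}
\dfrac{k\log(c_1/c)}{\sqrt{2\log I}}, & c<c_1,\\[3mm]
\dfrac{\pi k r_1\sqrt{2\log I}}{8\beta_1^2\,(c-c_1)\,I}, & c>c_1.
\end{cases}
$$

Here $\mathrm{EOC}^*$ is the optimal value, $r_1$ and $\beta_1$ are the cost and precision of a comparison, and $c_1$ is the value of the stopping problem.

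§2 states the model and §3 solves the one-item problem. §4 gives the policy, the critical budget and the staircase. §5 derives the exact constant, §6 applies the results to GR's calibration, and §7 concludes. Proofs are collected in the Appendix.

## 2. Model and objective

### 2.1. Generative model

We use GR's model with its exchangeable prior. The utilities $\theta_1,\dots,\theta_I$ are independent $N(0,1)$. Write $\phi$ and $\Phi$ for the standard normal density and CDF, and $\bar\Phi=1-\Phi$. Given the utilities, each new evaluation has an independent outcome.

- A rating of item $i$ costs $r_0>0$ and is a thumbs-up with probability $p(\theta_i)$, where $p(x):=\Phi(\beta_0(x-\theta_0))$.
- A comparison of items $i$ and $j$ costs $r_1>0$ and is won by $i$ with probability $\Phi(\beta_1(\theta_i-\theta_j))$.

The parameters $\beta_0,\beta_1>0$ and $\theta_0\in\mathbb R$ are known and fixed. A prior variance $s$ reduces to this case on multiplying the precisions by $\sqrt s$ and dividing $\theta_0$ and EOC by $\sqrt s$. By GR's calibration formulas, $\beta_0=1$ with $\theta_0=0$ is a rating accuracy of 75%, and $\beta_1=1$ is a comparison accuracy of about 80.4%.

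### 2.2. Sequential evaluation process

A policy chooses evaluations adaptively, possibly at random, at total cost at most $R=cI$. It then selects a set $S$ of $k$ items. With order statistics $\theta^{(1)}\ge\dots\ge\theta^{(I)}$, define

$$
\mathrm{OC}:=\sum_{j=1}^k\theta^{(j)}-\sum_{i\in S}\theta_i,\qquad \mathrm{EOC}:=\mathbb E[\mathrm{OC}].
$$

The expectation includes the prior. Let $\mathrm{EOC}^*$ be the infimum over all policies. We fix $c>0$, let $I\to\infty$, and write

$$L:=\sqrt{2\log(I/k)}.$$

Unless stated otherwise, $k$ is fixed.

## 3. The screening cost

### 3.1. Intuition

A top-$k$ item has utility close to $L$. It receives a thumbs-down with probability $I^{-\beta_0^2+o(1)}$, and it loses to an opponent of utility $o(L)$ with probability $I^{-\beta_1^2+o(1)}$. An *anchor* of utility about $\sqrt L$ is thus strong enough to beat almost every item, yet too weak to threaten the best ones.

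Suppose we dismiss an item after $m$ thumbs-down or one loss to the anchor. The remaining choice is how long to keep rating before paying for the comparison.

### 3.2. The one-item problem

For $\theta\sim N(0,1)$, let

$$
z(u,d):=\mathbb E\big[p(\theta)^u(1-p(\theta))^d\big],\qquad z_u:=z(u,0),\qquad h(u,d):=\frac{z(u,d+1)}{z(u,d)}.
$$

Thus $h(u,d)$ is the probability of a thumbs-down after $u$ thumbs-up and $d$ thumbs-down. For $m\ge1$, set $V_m(u,m)=0$ and, for $d<m$,

$$
V_m(u,d)=\min\big\{r_1,\ r_0+h(u,d)V_m(u,d+1)+(1-h(u,d))V_m(u+1,d)\big\}.\tag{1}
$$

Since $p(\theta)$ has full support in $(0,1)$, $h(u,d)\to0$ as $u\to\infty$. Choose $\bar u$ such that $h(u,d)\le r_0/r_1$ for all $u\ge\bar u$ and $d<m$. At these states we set $V_m=r_1$, which satisfies (1). Backward recursion defines the rest.

The *$m$-strike rule* rates an item while $d<m$ and $V_m(u,d)<r_1$. If it stops with $d<m$, it pays for one comparison. It uses at most $\bar u+m$ ratings. Its expected cost is the *screening cost*

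$$c_m:=V_m(0,0).$$

**Lemma 1.**

1. *$V_m(u,d+1)\le V_m(u+1,d)$ for $d<m$.*
2. *The sequence $c_m$ increases strictly until it reaches $r_1$, and then stays there. It equals $r_1$ whenever $mr_0\ge r_1$.*
3. *$z_uV_1(u,0)\le c_1$ for every $u$, and*
$$
c_1=\min_{n\ge0}\Big\{r_0\sum_{u=0}^{n-1}z_u+r_1z_n\Big\}.\tag{2}
$$
*The first $n$ with $r_1h(n,0)\le r_0$ attains the minimum. In particular, $c_1<r_1$ if and only if $r_0<r_1h(0,0)$.*

## 4. Optimal evaluation allocation

### 4.1. The procedure

Let $\ell:=\lceil\log I\rceil$. A *match* of length $n$ compares two items $n$ times and is decided by majority, with ties broken at random. A *round robin at resolution $\delta$* plays a match of length $\lceil\ell^2/\delta^2\rceil$ between every pair in a set, and orders the set by matches won. Fix $\alpha\in(0,1/6)$ and put $\eta:=I^{-1/2+\alpha}$.

**Algorithm 1. Rate, Anchor, Duel: RAD$(m)$, for $c>c_m$.**

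1. *Anchor.* Order a pilot of $n_0=\lceil I^{1/4}\rceil$ items by a round robin at resolution $1$. The anchor is the item in place $\lceil n_0\bar\Phi(\sqrt L)\rceil$. All pilot items survive.
2. *Screen.* Apply the $m$-strike rule to every other item, with the anchor as opponent. An item survives if it reaches the comparison and wins it.
3. *Shortlist.* While more than $\ell^3$ survivors remain, order $\ell^3+1$ of them at resolution $1/\ell$ and delete the last.
4. *Order.* Order the shortlist at resolution $\eta$.
5. *Duel.* Play a match of length $N=\lfloor((c-c_m)I-I/\ell)/r_1\rfloor$ between places $k$ and $k+1$. Select its winner and the first $k-1$ places.

If the budget would be exceeded, the policy stops and selects arbitrarily. With high probability, Steps 1, 3 and 4 cost $o(I)$. Pruning against an anchor is an established technique in maximum selection (Falahatgar et al. 2017).

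### 4.2. The critical budget

**Theorem 1.** *For all parameter values, all $c>0$, and every sequence $k=k(I)\ge1$ with $k/I\to0$,*

$$
\mathrm{EOC}^*=\frac kL\Big(\max\Big\{\log\frac{c_1}{c},\,0\Big\}+o(1)\Big).
$$

When $c<c_1$, the optimum is approached by running RAD$(1)$ on a fraction just below $c/c_1$ of the pool and ignoring the rest. For growing $k$, the pool is first split into groups. Spreading the budget more thinly, or exploiting posterior dependence, gains nothing to first order.

**Proof idea.** We disclose an item's utility once it has lost an evaluation, or has won enough to be implausible as an ordinary item. A potential built from $V_1$ shows that spending $cI$ uncovers exceptional items at an intensity of at most about $c/c_1$ times their intensity in the pool. The number uncovered above each level is then dominated by a Poisson variable. Integrating over levels gives the logarithm.

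The critical budget does not depend on $\beta_1$. When $\theta_0=0$, it is nondecreasing in $\beta_0$, because greater precision spreads $p(\theta)$ symmetrically about $1/2$ and raises its moments. Sharper raters take longer to give a good item a thumbs-down. The benefit of their accuracy appears above the critical budget.

### 4.3. The staircase

**Theorem 2.** *Suppose $c_m<c<c_{m+1}$, or suppose $c>r_1$ and set $m=\infty$. Then*

$$
I^{-\min\{m\beta_0^2,\,1\}-o(1)}\ \le\ \mathrm{EOC}^*\ \le\ I^{-\min\{m\beta_0^2,\,\beta_1^2,\,1\}+o(1)}.
$$

*In particular, if $\beta_1\ge1$, then $\mathrm{EOC}^*=I^{-\min\{m\beta_0^2,1\}+o(1)}$.*

Thus, for $\beta_1\ge1$, additional budget leaves the exponent unchanged until it pays for one more strike across the whole pool.

**Proof idea.** If $c<c_{m+1}$, every policy leaves a constant fraction of the items with no lost comparison and at most $m$ thumbs-down. Each of these still has probability at least $I^{-1-m\beta_0^2-o(1)}$ of being exceptional.

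## 5. The endgame

On the top step, the loss comes from near ties between the $k$th and $(k+1)$th items. Define

$$
\mathcal E(x):=\frac{\pi kr_1L}{8\beta_1^2\,x\,I}.
$$

This is asymptotically the EOC of a duel between those two items with budget $xI$. Let $m_0:=\lceil1/(2\beta_0^2)\rceil$. Let $m_1$ be the least $m$ with $m\beta_0^2\ge1$ if $\theta_0\le0$, and the least $m$ with $m\beta_0^2>1$ otherwise. Note that $m_0\le m_1$.

**Theorem 3.**

1. *If $c>c_{m_0}$, then $\mathrm{EOC}^*\ge(1-o(1))\,\mathcal E(c-c_{m_0})$.*
2. *If $\beta_1>1$ and $c>c_{m_1}$, then RAD$(m_1)$ has $\mathrm{EOC}\le(1+o(1))\,\mathcal E(c-c_{m_1})$.*
3. *If $\beta_1>1$, $m_0\beta_0^2>1/2$ and $c>c_{m_0}+c_{m_1}$, then $\mathrm{EOC}^*\sim\mathcal E(c-c_{m_0})$.*

*In particular, if $\beta_1>1$ and $m_1=1$, then for every $c>c_1$ the policy RAD$(1)$ is asymptotically optimal and $\mathrm{EOC}^*\sim\mathcal E(c-c_1)$.*

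**Proof idea.** Near ties have probability $I^{-1/2+o(1)}$, and a policy might skip screening on just this event to lengthen the duel. Part (i) shows that it cannot profitably skip the first $m_0$ strikes. Part (iii) shows that it can skip the rest. The policy for (iii) screens with $m_0$ strikes, duels if it sees a near tie, and otherwise screens again more carefully.

## 6. The value of combining the two evaluation types

The results also solve the problem with comparisons only. If $r_0\ge r_1$, then every $c_m$ equals $r_1$ and RAD never rates. Hence Theorems 1–3 hold for comparison-only policies with $c_m$ replaced by $r_1$. Ratings alone face a different obstacle: near the top of the pool they are almost all thumbs-up.

**Proposition 1.** *For every $c$, each policy that uses only ratings has $\mathrm{EOC}\ge I^{-(1-\beta_0^2)^+-o(1)}$.*

By Lemma 1(iii), ratings lower the critical budget exactly when

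$$
r_0<r_1\,\mathbb P(\text{a random item receives a thumbs-down}).
$$

At a median threshold this reads $r_1>2r_0$, whatever the two accuracies are.

GR's accuracies of 75% and 85% correspond to $\beta_0=1$ and $\beta_1^2\approx1.93$, with $\theta_0=0$ and $r_0=1$. Then $m_1=1$ and $p(\theta)$ is uniform, so $z_u=1/(u+1)$. Formula (2) gives $c_1=2$ for $r_1=2$, $c_1=5/2$ for $r_1=3$, and $c_1=\log r_1+O(1)$ as $r_1\to\infty$. Their configuration $r_1=2$, where they found ratings to add little, is exactly the break-even point.

**Table 1.** Optimal EOC for GR's calibration with $r_1=3$. The last two columns are asymptotic equalities.

| Budget per item | Ratings only | Comparisons only | Both |
|---|---|---|---|
| $c<5/2$ | $\ge I^{-o(1)}$ | $(k/L)\log(3/c)$ | $(k/L)\log(5/(2c))$ |
| $5/2<c<3$ | $\ge I^{-o(1)}$ | $(k/L)\log(3/c)$ | $\mathcal E(c-5/2)$ |
| $c>3$ | $\ge I^{-o(1)}$ | $\mathcal E(c-3)$ | $\mathcal E(c-5/2)$ |

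In the middle row, the combination improves on either type alone by a factor $I^{1-o(1)}$.

At GR's budget $c=4$, raising $r_1$ from 2 to 3 asymptotically increases the optimal EOC by 200% with comparisons only, and by 100% with both types. For their heuristic on pools of at most 160 items, GR report 57–167% and 43–88%. These ranges lie below our limits and are ordered in the same way.

## 7. Concluding remarks

In a large pool, the program separates into a stopping problem for each item and a duel at the top-$k$ boundary. The first determines the critical budget and the value of ratings. The second determines the return on the remaining budget.

Some cases remain open. When $\beta_1<1$, Theorem 2 is tight only while $m\beta_0^2\le\beta_1^2$. When $m_1>1$, we obtain the constant only for part of the supercritical range. The results are also asymptotic: RAD's lower-order costs are prohibitive at the pool sizes GR simulate. Whether a practical rule such as their surrogate policy attains these limits is a natural next question.

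---

## Appendix A. Preliminaries

### A.1. Notation

Let $\Delta_j:=\theta^{(j)}-\theta^{(j+1)}$, with $\Delta_0:=\infty$ and $\Delta:=\Delta_k$. Put $\mathcal F:=2\beta_1^2/\pi$. The normal hazard rate $H:=\phi/\bar\Phi$ satisfies $y\le H(y)\le y^++1$.

Given $\theta^{(j+1)}=y$ and the lower order statistics, the top $j$ utilities are distributed as independent normals conditioned to exceed $y$. Hence $\Delta_j$ has conditional density

$$
jH(y+\delta)\big(\bar\Phi(y+\delta)/\bar\Phi(y)\big)^j,\qquad\delta>0.\tag{A.1}
$$

For fixed $k$ and $x\ge0$, normal tail bounds give

$$
\begin{gathered}
\mathbb P(L-1\le\theta^{(k+1)}\le L)\to1,\qquad
\mathbb P(\theta^{(1)}>L+x)\le ke^{-Lx},\\
\mathbb P(\max_i|\theta_i|>3L)=O(I^{-8}).
\end{gathered}\tag{A.2}
$$

Since $\int_0^\infty x\bar\Phi(x)\,dx=1/4$,

$$
kL\int_0^\infty\delta\,\bar\Phi(\delta\sqrt{\mathcal FN})\,d\delta=\frac{kL}{4\mathcal FN}=\mathcal E(r_1N/I).\tag{A.3}
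$$

We repeatedly use *tilting*: multiplying a density by a positive nondecreasing function and renormalizing makes it stochastically larger.

### A.2. Proof of Lemma 1

(i) By tilting, $h$ decreases in $u$ and increases in $d$. We show that $V_m(u,d+1)\le V_m(u,d)\le V_m(u+1,d)$ by downward induction on $u+d$. This is clear for $u\ge\bar u$. Otherwise the induction hypothesis gives

$$V_m(u,d+1)\le V_m(u+1,d+1)\le V_m(u+1,d).$$

The weighted average in (1) is therefore nonincreasing in the weight $h$. Raising $u$ lowers this weight and raises both values being averaged. Raising $d$ does the reverse, or reaches $V_m=0$. This completes the induction.

(ii) By (1), $c_m$ is the least expected cost of a bounded rule that ends with $m$ thumbs-down or a comparison. Every such rule pays at least $\min\{r_1,mr_0\}$, and $c_m\le r_1$. Stopping the $(m+1)$-strike rule at its $m$th thumbs-down shows that $c_m\le c_{m+1}$. If $c_{m+1}<r_1$, that rule reaches $m+1$ thumbs-down with positive probability, so the inequality is strict.

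(iii) Multiplying (1) by $z_u$ gives

$$z_uV_1(u,0)=\min\{r_1z_u,\ r_0z_u+z_{u+1}V_1(u+1,0)\}.$$

Both entries are at least $z_{u+1}V_1(u+1,0)$, so $z_uV_1(u,0)\le z_0V_1(0,0)=c_1$. Unrolling gives (2) with $n\le\bar u$. Consecutive terms of (2) differ by $z_n(r_0-r_1h(n,0))$. This is negative before the stated $n$ and nonnegative from then on, which proves the remaining claims. $\square$

## Appendix B. Upper bounds

### B.1. Supporting lemmas

Call an event *overwhelming* if its complement has probability $O(I^{-b})$ for every $b$. Since $\mathbb E[\mathrm{OC}^2]=O(\log I)$, such complements contribute $o(1/I)$ to EOC by Cauchy–Schwarz. The same holds for $\{\max_i|\theta_i|>3L\}$.

The first lemma is the round-robin argument of Ajtai et al. (2016).

**Lemma B.1.** *Suppose the better item wins every match of a round robin whose utility gap is at least $\delta$. Then an item is placed above every item that it exceeds by at least $2\delta$. The utility in place $j$ is within $2\delta$ of the $j$th largest utility among the participants.*

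*Proof.* Let $\theta_i\ge\theta_{i'}+2\delta$. Then $i$ beats $i'$. Any item beaten by $i'$ has utility below $\theta_{i'}+\delta$, so $i$ beats it too. Hence $i$ has more wins. If place $j$ has utility $x$, it follows that places $1,\dots,j$ have utility above $x-2\delta$, and places $j,j+1,\dots$ have utility below $x+2\delta$. $\square$

For $\delta\le1$, Hoeffding's inequality shows that a match of length at least $\ell^2/\delta^2$ violates this hypothesis with probability $e^{-\Omega(\ell^2)}$. By a union bound, we may assume that no match violates it. This includes the duel, with $\delta=\eta$.

Define $y_I$ by $\bar\Phi(y_I)=\ell^2/I$, so that $y_I=L-o(1)$. Call an item a *contender* if its utility exceeds $y_I$. Let $\gamma_m:=\min\{m\beta_0^2,\beta_1^2\}$ and

$$
q(x):=\binom{\bar u+m}{m}(1-p(x))^m+\bar\Phi\big(\beta_1(x-\sqrt L-3)\big).
$$

The function $q$ is decreasing, and $q(y_I)=I^{-\gamma_m+o(1)}$.

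**Lemma B.2.** *Run RAD$(m)$ without enforcing the budget. The following hold with overwhelming probability.*

1. *The anchor's utility is within $3$ of $\sqrt L$.*
2. *Steps 1–4 cost at most $c_mI+I/\ell$, so the budget is respected.*
3. *At least $k+1$ contenders survive Step 2, and Step 3 deletes no contender.*

*Proof.* (i) Since $n_0\bar\Phi(\sqrt L)=I^{1/4-o(1)}$, Chernoff bounds put the corresponding pilot order statistic within $1$ of $\sqrt L$. Apply Lemma B.1.

(ii) The costs in Step 2 are bounded and i.i.d. with mean $c_m$. They total at most $c_mI+I^{2/3}$ with overwhelming probability. Given a pilot satisfying (i), other items survive independently, each with probability at most

$$\bar\Phi\Big(\beta_1(\sqrt L-3)\big/\sqrt{1+\beta_1^2}\Big)=e^{-\Omega(L)}.$$

So there are at most $Ie^{-\Omega(L)}$ survivors with overwhelming probability. Steps 1, 3 and 4 then cost $O(\ell^2\sqrt I)$, $O(\ell^{10}Ie^{-\Omega(L)})$ and $O(\ell^8I^{1-2\alpha})$. Each is $o(I/\ell)$.

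(iii) With overwhelming probability, there are at least $\ell^2/2$ contenders and at most $\ell^3$ items above $y_I-2/\ell$, since both counts have mean $(1+o(1))\ell^2$. Given the utilities and an anchor satisfying (i), Step 2 dismisses items independently, and dismisses item $i$ with probability at most $q(\theta_i)$. As $q(y_I)\to0$, a Chernoff bound gives the first claim.

Each set ordered in Step 3 contains an item of utility at most $y_I-2/\ell$. By Lemma B.1, its last item is not a contender. $\square$

### B.2. The EOC of RAD

**Proposition B.1.** *For $c>c_m$, RAD$(m)$ has*

$$\mathrm{EOC}\le(1+o(1))\,\mathcal E(c-c_m)+Q_I,$$

*where $Q_I\le I^{-\gamma_m+o(1)}$. If $m=m_1$ and $\beta_1>1$, then $Q_I=O(1/I)$.*

*Proof.* Work on the overwhelming events above. The first $k+1$ places in Step 4 have utility above $y_I-1$, so

$$\mathrm{OC}\le k(\theta^{(1)}-y_I+1)^+.\tag{B.1}$$

By (A.2), the right side has bounded second moment.

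**Step 1: screening errors.** Let $Q_I$ be the expectation of the right side of (B.1) on the event that Step 2 dismisses one of the true top $k+1$ items. Conditioning on the utilities and the anchor, and applying Cauchy–Schwarz,

$$
Q_I=O\Big(\mathbb E\big[q(\theta^{(k+1)})^2\,\mathbf 1\{\theta^{(k+1)}>y_I\}\big]^{1/2}\Big)\le I^{-\gamma_m+o(1)}.
$$

Now let $m=m_1$ and $\beta_1>1$. Then $(1-p(x))^m=O(\bar\Phi(x))$ as $x\to\infty$. This is immediate if $m\beta_0^2>1$. If $m\beta_0^2=1$ and $\theta_0\le0$, it follows from $(1-p(x))^m\le e^{-x^2/2}/(\beta_0x)^m$.

Hence $q(x)=O(\bar\Phi(x)+1/I)$ for $x\ge y_I$. The variable $\bar\Phi(\theta^{(k+1)})$ is Beta$(k+1,I-k)$, with second moment $O(I^{-2})$. Thus $Q_I=O(1/I)$.

**Step 2: the boundary.** Suppose the true top $k+1$ items survive Step 2, and hence reach Step 4. Lemma B.1 leaves three cases.

- If $\Delta\ge2\eta$, the true top $k$ take the first $k$ places and the duel is decided correctly. There is no loss.
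- If $\Delta<2\eta$ and $\min\{\Delta_{k-1},\Delta_{k+1}\}<2\eta$, then $\mathrm{OC}\le2(k+1)\eta$. By (A.2) and two applications of (A.1), this event has probability $O(L^2\eta^2)$. It contributes $O(L^2\eta^3)=o(1/I)$, since $\alpha<1/6$.
- Otherwise, the first $k-1$ places hold the true top $k-1$, and the duel is between the true $k$th and $(k+1)$th items.

Let $e_N(\delta)$ be the probability that the better item loses a match of length $N$ at gap $\delta$. By (A.1) and (A.2), the density of $\Delta$ on $[0,2\eta]$ is at most $(1+o(1))kL$. So the last case contributes at most

$$(1+o(1))\,kL\int_0^{2\eta}\delta\,e_N(\delta)\,d\delta.$$

By the central limit theorem, $e_N(x/\sqrt N)\to\bar\Phi(x\sqrt{\mathcal F})$. By Hoeffding's inequality, $e_N(x/\sqrt N)\le e^{-\kappa x^2}$ for $x\le\sqrt N$ and some $\kappa>0$. Dominated convergence and (A.3) bound the contribution by $(1+o(1))\mathcal E(c-c_m)$. $\square$

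This proves Theorem 3(ii) and the upper bound in Theorem 2. For $c>r_1$, take any finite $m\ge1/\beta_0^2$.

### B.3. Upper bound in Theorem 3(iii)

Here $\gamma_{m_0}>1/2$. Choose $\alpha<\min\{1/6,\gamma_{m_0}-1/2\}$. Run Steps 1–4 of RAD$(m_0)$, and then compare places $k$ and $k+1$ a further $\lceil\ell^2/\eta^2\rceil=o(I/\ell)$ times. Call the pair *close* if neither item wins more than a fraction $\Phi(7\beta_1\eta)$ of these comparisons. With overwhelming probability, a gap of at most $6\eta$ is called close and a gap above $8\eta$ is not.

If the pair is close, finish with Step 5. Otherwise run RAD$(m_1)$ afresh on the whole pool, with a budget per item strictly between $c_{m_1}$ and $c-c_{m_0}$. For the analysis, generate both continuations, independently given the utilities. Bound (B.1) applies to both outputs.

Let $E_1$ and $E_2$ be the events that the first and the second run, respectively, dismiss a true top-$(k+1)$ item in Step 2. Let $G$ be the event that two utilities above $y_I-1$ lie within $8\eta$ of each other. Then

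$$\mathbb P(G)\le16\eta I^2\,\bar\Phi(y_I-1)\,\phi(y_I-1)=\eta I^{o(1)}.$$

There are four cases.

- The event $E_2$ contributes $O(1/I)$, by Step 1 of the preceding proof.
- The event $E_1\cap G$ contributes at most $\eta I^{-\gamma_{m_0}+o(1)}+o(1/I)=o(1/I)$, by conditioning on the utilities.
- On $E_1\setminus(G\cup E_2)$, the pair is not close and $\Delta>8\eta$. The second run is used and has no loss.
- Outside $E_1\cup E_2$, both continuations are correct if $\Delta\ge2\eta$. If $\Delta<2\eta$, the pair has gap at most $6\eta$ and is called close. Step 2 of the preceding proof bounds the contribution by $(1+o(1))\mathcal E(c-c_{m_0})$.

Summing the four contributions gives the upper bound. $\square$

### B.4. Upper bound in Theorem 1

Write $y(t):=\bar\Phi^{-1}(t)$ and let $\psi$ be the digamma function. We use two classical expansions (Cramér 1946, §28.6). For fixed $j$, the $j$th largest of $n$ standard normals has mean

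$$y(1/n)-\frac{\psi(j)+o(1)}{\sqrt{2\log n}}.$$

For fixed $a>0$ and $t\to0$, $y(at)=y(t)-(\log a+o(1))/\sqrt{2\log(1/t)}$.

Fix $0<\rho<\min\{1,c/c_1\}$. By passing to subsequences, assume that $k$ is constant or that $k\to\infty$.

If $k$ is constant, run RAD$(1)$ on $\lfloor\rho I\rfloor$ items with budget $c/\rho>c_1$ per item. By Proposition B.1, its loss within that subpool is $o(1/L)$. By the expansions, restricting to the subpool loses $(k/L)(\log(1/\rho)+o(1))$.

If $k\to\infty$, fix $J$ and form $\lceil k/J\rceil$ disjoint groups of equal size $n\sim IJ/k$. In each group, select $J$ items as above with budget $cn$. Keep a uniformly random $k$ of all the selected items. Since $J^{-1}\sum_{j\le J}\psi(j)=\psi(J+1)-1$, their average expected utility is

$$y(k/I)+\frac{1+\log(\rho J)-\psi(J+1)+o(1)}{L}.$$

On the other hand, with $y=y(k/I)$,

$$\mathbb E\sum_{j\le k}\theta^{(j)}\le ky+I\,\mathbb E(\theta_1-y)^+=k\Big(y+\frac{1+o(1)}L\Big).$$

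So $\mathrm{EOC}\le(k/L)\big(\log(1/\rho)+\psi(J+1)-\log J+o(1)\big)$, and $\psi(J+1)-\log J\to0$ as $J\to\infty$.

In both cases, let $\rho\uparrow\min\{1,c/c_1\}$. $\square$

## Appendix C. Lower bounds

Fix a policy and pad it with idle rounds, so that it has a deterministic number $T=O(I)$ of rounds. Let $C_t$ be its spending through round $t$. All estimates below are uniform over policies.

### C.1. Exposing the losers

For the analysis only, we *expose* the loser of each comparison by disclosing its utility. After each round, we may expose further items, chosen from the information disclosed so far. All other items are *hidden*. Let $\mathcal G_t$ be generated by the policy's random seed, the first $t$ outcomes, and the utilities exposed so far. The evaluation in round $t$ is $\mathcal G_{t-1}$-measurable, and $S$ is $\mathcal G_T$-measurable.

For a hidden item $i$ with $u_i$ thumbs-up and $d_i$ thumbs-down, define

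$$
w_i(x):=p(x)^{u_i}(1-p(x))^{d_i}\prod_{j}\Phi(\beta_1(x-\theta_j)),\qquad Z_i:=\int w_i\,\phi.
$$

The product runs over the opponents that $i$ has beaten, with multiplicity. All of them are exposed.

**Lemma C.1.** *Given $\mathcal G_t$, the hidden utilities are independent with densities $w_i\phi/Z_i$. Moreover, $Z_i\le z(u_i,d_i)$, and a new rating of a hidden item $i$ is a thumbs-down with conditional probability at most $h(u_i,d_i)$.*

*Proof.* Use induction on $t$. A rating multiplies the joint density by a function of one utility. So does a comparison, once we condition on the loser's utility. Exposing one coordinate of a product law leaves the law of the others unchanged. Finally, the product over opponents is at most $1$ and nondecreasing in $x$. The first property bounds $Z_i$, and the second gives the last claim by tilting. $\square$

Fix $m$, and also expose each item at its $m$th thumbs-down. Define

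$$Y_t:=\sum_{i\text{ hidden}}V_m(u_i,d_i),\qquad Y_0=c_mI.$$

By Lemma C.1, Lemma 1(i) and (1), a rating lowers $Y$ by at most $r_0$ in conditional expectation. A comparison removes only the loser's term, which is at most $r_1$. Hence

$$
\mathbb E[Y_{t-1}-Y_t\mid\mathcal G_{t-1}]\le C_t-C_{t-1}.\tag{C.1}
$$

Call a comparison a *repeat* if its loser has lost a comparison before. Let $D_t$ count the repeats through round $t$.

**Lemma C.2.** *For fixed $k$, $m$ and $\varepsilon>0$,*

$$
\mathbb P\big(r_1D_T\ge(c-c_m+\varepsilon)I,\ \theta^{(k)}\le L+1\big)\le I^{(m-1)\beta_0^2+o(1)}\,\mathrm{EOC}+e^{-\Omega(I)}.
$$

*Proof.* A repeat leaves $Y$ unchanged. Together with the argument for (C.1), this shows that $Y_t+C_t-r_1D_t$ is a submartingale with bounded increments. By Azuma's inequality, outside an event of probability $e^{-\Omega(I)}$,

$$Y_T\ge(c_m-c-\varepsilon/2)I+r_1D_T.$$

Outside that event, $r_1D_T\ge(c-c_m+\varepsilon)I$ implies the event $E$ that at least $\varepsilon I/(2r_1)$ items remain hidden.

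For a hidden item $i$, the ratio $w_i/(1-p)^{m-1}$ is nondecreasing. Lemma C.1 and tilting give

$$
\mathbb P(\theta_i>L+2\mid\mathcal G_T,\boldsymbol\theta_{-i})\ge\int_{L+2}^\infty(1-p)^{m-1}\phi=I^{-1-(m-1)\beta_0^2+o(1)}.
$$

GR's mismatch identity, with threshold $\theta^{(k+1)}$, states that

$$\mathrm{OC}=\sum_{i\in S}(\theta^{(k+1)}-\theta_i)^++\sum_{i\notin S}(\theta_i-\theta^{(k+1)})^+.$$

An item $i\notin S$ contributes at least $1$ if $\theta_i>L+2$ and the $k$th largest of the other utilities is at most $L+1$. The latter condition depends only on $\boldsymbol\theta_{-i}$ and is implied by $\theta^{(k)}\le L+1$. Summing over the hidden items outside $S$,

$$
\mathrm{EOC}\ge I^{-1-(m-1)\beta_0^2+o(1)}\Big(\frac{\varepsilon I}{2r_1}-k\Big)\,\mathbb P(E,\ \theta^{(k)}\le L+1).
$$

Rearranging proves the lemma. $\square$

### C.2. Lower bound in Theorem 1

Assume $c<c_1$, and allow any $k=o(I)$. Choose $\varepsilon\in(0,c_1/r_1)$ small enough that

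$$\rho:=\frac{c+\varepsilon}{c_1-r_1\varepsilon}+\varepsilon<1.$$

Use the exposure rule with $m=1$, and additionally expose an item as soon as $Z_i\le\varepsilon$. Count a thumbs-up as a win.

**Step 1: a potential.** For a hidden participant $i$ in round $t$, let $Z_i'$ be the value that $Z_i$ would take if $i$ won. Given $\mathcal G_{t-1}$, this is a constant or a function of the opponent's utility, so it is independent of $\theta_i$. Given also the opponent's utility, $i$ wins with probability $Z_i'/Z_i$. Define

$$a_{t,i}:=\frac{\mathbb P(Z_i'\le\varepsilon\mid\mathcal G_{t-1})}{Z_i},\qquad a_t:=\sum_i a_{t,i}\le\frac2\varepsilon,$$

where the sum is over the hidden participants.

Let $M_t:=\sum_{i\text{ hidden}}1/Z_i$. The term of participant $i$ after the round has conditional mean

$$\mathbb E\Big[\frac{Z_i'}{Z_i}\cdot\frac{\mathbf 1\{Z_i'>\varepsilon\}}{Z_i'}\,\Big|\,\mathcal G_{t-1}\Big]=\frac1{Z_i}-a_{t,i}.$$

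So $M$ has drift $-a_t$.

The conditional probability that $i$ wins and is then exposed equals $\mathbb E[(Z_i'/Z_i)\mathbf 1\{Z_i'\le\varepsilon\}\mid\mathcal G_{t-1}]\le\varepsilon a_{t,i}$. The additional exposures therefore add at most $r_1\varepsilon a_t$ to the right side of (C.1). It follows that

$$c_1M_t-Y_t-C_t+(c_1-r_1\varepsilon)\sum_{s\le t}a_s$$

is a supermartingale with bounded increments, started at $0$.

By Lemmas 1(iii) and C.1, $V_1(u_i,0)\le c_1/z_{u_i}\le c_1/Z_i$, so $c_1M_T-Y_T\ge0$. Azuma's inequality now gives, with probability $1-o(1)$,

$$\sum_{t\le T}a_t\le(\rho-\varepsilon)I.\tag{C.2}$$

**Step 2: exceptional items.** Fix $K>1$ and a level $y$ with $\lambda:=I\bar\Phi(y)\in[k/K,Kk]$. Uniformly in this range, $y\sim L\to\infty$. Call $i$ *high* if $\theta_i>y$. Since $w_i\le1$, a hidden item is high with conditional probability at most

$$\frac{\lambda}{IZ_i}\le\frac{\lambda}{\varepsilon I}.\tag{C.3}$$

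Choose a constant $b$ with $\bar\Phi(\beta_1b/\sqrt{1+\beta_1^2})\le\varepsilon$. An opponent of utility at least $b$ forces $Z_i'\le\varepsilon$. Thus a hidden participant is exposed only if $Z_i'\le\varepsilon$, or it receives a thumbs-down, or it loses to an item of utility below $b$. For a high item, the last two outcomes have probability $o(1)$.

Let $X_t$ indicate that some high item is exposed in round $t$. By (C.3) and the independence of $Z_i'$ and $\theta_i$,

$$\mu_t:=\mathbb E[X_t\mid\mathcal G_{t-1}]\le\frac\lambda I\,(a_t+o(1))=O(k/I).$$

Put $\nu_t:=-\log(1-\mu_t)$. For large $I$, (C.2) implies $\sum_t\nu_t\le\rho\lambda$.

Let $g_n(x):=\mathbb E\min\{k,n+\mathrm{Poi}(x)\}$ and $g:=g_0$. A Bernoulli$(\mu_t)$ variable is stochastically smaller than $\mathrm{Poi}(\nu_t)$. Hence

$$g_{X_1+\dots+X_t}(\rho\lambda-\nu_1-\dots-\nu_t),$$

stopped just before its argument would become negative, is a nonnegative supermartingale. It is stopped early with probability $o(1)$, so

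$$\mathbb E\min\Big\{k,\sum_tX_t\Big\}\le g(\rho\lambda)+o(k).$$

By (C.3) and Lemma C.1, the expected number of rounds that expose two high items is at most $T(\lambda/(\varepsilon I))^2=o(k)$. The expected number of hidden high items in $S$ is at most $k\lambda/(\varepsilon I)=o(k)$. So the number $n_S(y)$ of selected high items satisfies

$$\mathbb E\,n_S(y)\le g(\rho\lambda)+o(k).$$

**Step 3: integration.** Let $n(y)$ be the total number of high items. It can be coupled with $\mathrm{Poi}(\lambda)$ at expected distance at most $\lambda^2/I$, so $\mathbb E\min\{k,n(y)\}=g(\lambda)+o(k)$. Also,

$$\mathrm{OC}=\int_{\mathbb R}\big(\min\{k,n(y)\}-n_S(y)\big)\,dy,$$

and the integrand is nonnegative. Since $d\lambda=-\lambda H(y)\,dy$ and $H(y)\sim L$,

$$
L\cdot\mathrm{EOC}\ge\int_{k/K}^{Kk}\frac{g(\lambda)-g(\rho\lambda)}\lambda\,d\lambda-o(k)
\ge\big(g(\rho Kk)-g(k/K)\big)\log\frac1\rho-o(k).
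$$

The second inequality follows by substituting for $\rho\lambda$, cancelling the common range of integration, and using that $g$ is increasing.

Clearly $g(k/K)\le k/K$. Splitting a Poisson variable into $k$ i.i.d. parts gives $g(\rho Kk)\ge k(1-e^{-\rho K})$. Let $I\to\infty$, then $K\to\infty$, then $\varepsilon\to0$. This yields $\liminf L\cdot\mathrm{EOC}^*/k\ge\log(c_1/c)$. $\square$

### C.3. A testing lemma

The next lemma is a form of the martingale central limit theorem, proved by Lindeberg's method.

**Lemma C.3.** *Let $P$ and $Q$ be two laws of a finite adaptive experiment, and let $\xi_t$ be the increments of $\log(dQ/dP)$. Put $v_t:=\mathbb E_P[\xi_t^2\mid\text{past}]$. Suppose that $|\xi_t|\le\zeta$ and $\sum_tv_t\le\sigma^2$ surely. Then every event $E$ satisfies*

$$P(E^c)+Q(E)\ge2\bar\Phi(\sigma/2)-o(1)$$

*as $\zeta\to0$, uniformly over experiments and bounded $\sigma$.*

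*Proof.* Let $\Lambda_t:=\sum_{s\le t}\xi_s$ and $f_0(x):=\min\{1,e^x\}$. The left side is at least $\mathbb E_Pf_0(\Lambda_T)$. Take a smooth $f$ with bounded derivatives and $|f-f_0|\le\varepsilon$. For $W\sim N(0,1)$, set

$$U(x,v):=\mathbb Ef(x-v/2+\sqrt v\,W).$$

Then $U$ has bounded derivatives and $U_v=(U_{xx}-U_x)/2$.

Since $\mathbb E_P[e^{\xi_t}\mid\text{past}]=1$, the conditional mean of $\xi_t$ is $-v_t/2+O(\zeta v_t)$. By Taylor expansion, $U(\Lambda_t,\sigma^2-\sum_{s\le t}v_s)$ has drift $O(\zeta v_t)$. Its terminal mean is therefore $U(0,\sigma^2)+O(\zeta\sigma^2)$.

Because $f_0$ is concave in $e^x$, Jensen's inequality gives $U(x,v)\le f_0(x)+\varepsilon$. Direct calculation gives $U(0,\sigma^2)\ge2\bar\Phi(\sigma/2)-\varepsilon$. Let $\zeta\to0$ and then $\varepsilon\to0$. $\square$

### C.4. Proof of Theorem 3(i)

We may assume $\mathrm{EOC}\le L^2/I$, since otherwise the bound holds. Fix $\varepsilon,K>0$, and set

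$$N:=\lceil(c-c_{m_0}+2\varepsilon)I/r_1\rceil,\qquad\mathcal H:=\{i:\theta_i>L/2\}.$$

Let $\Theta$ be the event that

$$
L-1\le\theta^{(k+1)}\le L,\qquad\Delta\le K/\sqrt I,\qquad\max_i|\theta_i|\le3L,\qquad|\mathcal H|\le\varepsilon I/r_1.
$$

**Step 1: screening cannot be skipped.** Let $B$ be the event that more than $N$ comparisons have both participants in $\mathcal H$. All but at most $|\mathcal H|$ of these are repeats. So on $B\cap\Theta$, we have $r_1D_T\ge(c-c_{m_0}+\varepsilon)I$. Since $(m_0-1)\beta_0^2<1/2$, Lemma C.2 gives

$$\mathbb P(B\cap\Theta)=o(I^{-1/2}).\tag{C.4}$$

**Step 2: information about the boundary pair.** For $\boldsymbol\theta\in\Theta$, obtain $\boldsymbol\theta'$ by swapping the utilities of the $k$th and $(k+1)$th items. This map is a measure-preserving involution, and it preserves $\Theta$, $\Delta$ and $\mathcal H$. Write $P$ and $Q$ for the laws of the run given $\boldsymbol\theta$ and $\boldsymbol\theta'$.

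Suppose the swap changes an evaluation's probit argument from $x$ to $x+\delta$. Since $-1<(\log\Phi)''<0$, its log-likelihood increment is within $\delta^2/2$ of $\pm\delta\phi(x)/\Phi(\pm x)$, with the sign given by the outcome. Hence $|\xi_t|=O(L/\sqrt I)$ and

$$v_t\le\delta^2\Big(\frac{\phi(x)^2}{\Phi(x)\bar\Phi(x)}+o(1)\Big).$$

The fraction is the probit Fisher information. It is at most $2/\pi$ and tends to $0$ as $|x|\to\infty$.

For a comparison within $\mathcal H$, we have $|\delta|\le2\beta_1\Delta$. For every other evaluation, either $\delta=0$ or $|x|=\Omega(L)$, so $v_t=o(1/I)$. Stop the run just before an $(N+1)$th comparison within $\mathcal H$. This is the same stopping rule under $P$ and $Q$, and the stopped run satisfies

$$\sum_tv_t\le4\mathcal FN\Delta^2+o(1).$$

Apply Lemma C.3 to the event that $B$ fails and $S$ is the top-$k$ set of $\boldsymbol\theta$. The stopped run determines this event. We obtain

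$$P(\text{error})+Q(\text{error})\ge2\bar\Phi(\Delta\sqrt{\mathcal FN})-P(B)-o(1),$$

where an error means that $S$ is not the true top-$k$ set.

**Step 3: averaging.** An error costs at least $\Delta$. By the swap symmetry and (C.4),

$$\mathrm{EOC}\ge\mathbb E\big[\Delta\,\mathbf 1_\Theta\big(\bar\Phi(\Delta\sqrt{\mathcal FN})-o(1)\big)\big]-o(1/I).$$

The last two conditions in $\Theta$ fail with probability $O(I^{-8})$. By (A.1), given $\theta^{(k+1)}\in[L-1,L]$, the density of $\Delta$ on $[0,K/\sqrt I]$ is $(1+o(1))kL$. With (A.2), this gives

$$\mathrm{EOC}\ge kL\int_0^{K/\sqrt I}\delta\,\bar\Phi(\delta\sqrt{\mathcal FN})\,d\delta-o(L/I).$$

Let $I\to\infty$, then $K\to\infty$, then $\varepsilon\to0$, and use (A.3). This proves part (i), which is also the lower bound in part (iii). $\square$

### C.5. Lower bound in Theorem 2

Since $\mathrm{EOC}^*$ is nonincreasing in $c$, Theorem 3(i) gives $\mathrm{EOC}^*\ge I^{-1-o(1)}$ for every $c$. If $c<c_{m+1}$, apply Lemma C.2 with $m+1$ and $\varepsilon=c_{m+1}-c$. The condition on $D_T$ is then vacuous, and $\mathbb P(\theta^{(k)}\le L+1)\to1$. Hence $\mathrm{EOC}^*\ge I^{-m\beta_0^2-o(1)}$. $\square$

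### C.6. Proof of Proposition 1

Fix $\varepsilon>0$ and let $\delta_I:=I^{-(1-\beta_0^2)^+/2-\varepsilon}$. Use the swap of §C.4 on the event $\{\theta^{(k+1)}\in[L-1,L],\ \Delta\le\delta_I\}$.

Both swapped items have probit argument $\beta_0L+O(1)$. Their thumbs-down probabilities are $I^{-\beta_0^2+o(1)}$ and differ by at most $\Delta I^{-\beta_0^2+o(1)}$. The $\chi^2$ divergence of one rating, and hence its Kullback–Leibler divergence, is therefore at most $\Delta^2I^{-\beta_0^2+o(1)}$.

By the chain rule, the divergence of the whole run tends to $0$. By Pinsker's inequality, the two error probabilities sum to at least $1-o(1)$. Averaging with (A.1) and (A.2) gives

$$\mathrm{EOC}\ge(1/4-o(1))\,kL\,\delta_I^2.$$

Since $\varepsilon$ is arbitrary, the claim follows. $\square$
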